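\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage, amsmath, amssymb, amsthm, algorithm, algorithmic, bbm}

\newcommand\E{\mathbb{E}}
\newcommand\ind{\mathbbm{1}}
\newcommand\s{\mathbf{s}}
\newcommand\e{\mathbf{e}}
\newcommand\uu{\mathbf{u}}
\newcommand\x{\mathbf{x}}
\newcommand\X{\mathbf{X}}
\newcommand\cost{\mathbf{C}}
\newcommand\normcost{\mathbf{D}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{A Simpler Analysis of Online Multiclass Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Goetz, and Tewari proved a mistake bound for an online multiclass version of boost-by-majority. Most of the work in their proof goes into bounding the example weights, through an analysis of near-ties and the Berry--Esseen theorem. We observe that each weight is a multiple of the covariance between the final loss and the number of correct votes, so one application of Cauchy--Schwarz is enough. The resulting proof is elementary and takes about a page. It also gives a stronger bound which, with a sharpened lower bound, determines the dependence on the number of classes up to logarithmic factors.
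\end{abstract}

\section{Introduction}
\textit{Boosting} turns learners that barely beat a random guess into an accurate predictor by letting them vote. In the boost-by-majority algorithm of Freund \cite{freund}, the weight of an example measures how likely the next vote is to decide the outcome. Schapire \cite{schapire} recast this rule in terms of \textit{potential functions}, and Mukherjee and Schapire \cite{ms} carried it over to \textit{multiclass classification} by means of cost matrices.

The \textit{online setting} adds a difficulty. Each weak learner has a start-up cost $S$, which the booster pays in proportion to the largest weight it sends to that learner. The weights therefore have to be shown to be small. For two labels, Beygelzimer et al.\ \cite{bkl} do this with the Berry--Esseen theorem, simplifying an earlier estimate of Freund. For $k$ labels, Jung et al.\ \cite{jgt} introduce the algorithm OnlineMBBM. Their main theorem says that with $N$ learners of edge $\gamma<\frac12$, it makes at most
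\begin{equation}\label{eq:old}
(k-1)e^{-\gamma^2N/2}\,T+\tilde O(k^{5/2}\sqrt N S)
\end{equation}
mistakes in $T$ rounds, with high probability. To bound a weight, they cover the event that a vote is decisive by near-ties between pairs of labels. They reduce each near-tie to point masses of a random walk, and compare the walk with a Gaussian by Berry--Esseen. Their upper and lower bounds differ by powers of $k$, and they leave this gap open.

We know of no simpler proof of (\ref{eq:old}) in later work. The extensions to ranking \cite{jt} and to bandit feedback \cite{zjt} build on the same analysis. Foster et al.\ \cite{foster} obtain optimal sample complexity with a different algorithm, but their bound calls for about $1/(\epsilon\gamma^2)$ learners to reach error rate $\epsilon$. Brukhim et al.\ \cite{bchm} and Raman and Tewari \cite{rt} give short reductions to online convex optimization. These use other weak learning conditions, and their error bounds decay only as $1/(\gamma\sqrt N)$.

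In this paper, we prove (\ref{eq:old}) for the original algorithm without estimating the probability of any near-tie. Because the random votes that define the potential are exchangeable, the weight is a multiple of a covariance, which is controlled by the variance of a binomial variable (Lemma \ref{lem:weight}). This device is borrowed from the analysis of Boolean functions, where it is the standard way to show that a monotone function of $n$ bits has total influence $O(\sqrt n)$ (cf.\ O'Donnell \cite[Sections 2.3 and 8.4]{odonnell}). Our contribution is to notice that the multiclass weight, taken as a whole rather than label by label, has exactly the form it requires. The telescoping of potentials is that of \cite{schapire,bkl,jgt}, reduced here to one identity. The proof lowers $k^{5/2}$ to $k^{3/2}$ and removes the restriction on $\gamma$ (Corollary \ref{cor:main}). For completeness, we also give short proofs of the other two theorems in the body of \cite{jgt}: the lower bound, which we sharpen (Theorem \ref{thm:lower}), and the bound for the adaptive algorithm (Theorem \ref{thm:ada}). The main proof uses neither. Statements 1--5 are numbered as their counterparts in \cite{jgt}.

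\section{Preliminaries}
We work in the model of \cite{jgt}. The label set is $[k]=\{1,\dots,k\}$ with $k\ge2$, and a \textit{booster} runs \textit{weak learners} $WL^1,\dots,WL^N$. In round $t=1,\dots,T$, an \textit{adversary} fixes an example $(\x_t,y_t)$ and discloses $\x_t$. The booster queries the learners in order, giving each one $\x_t$ and a \textit{cost matrix}, and $WL^i$ answers with a label $l^i_t$. The booster then predicts $\hat y_t$, sees $y_t$, and forwards it to each learner with an importance weight. We write $\e_l$ for the $l^{th}$ standard basis vector of $\mathbb R^k$.

\subsection{Online weak learning condition}
For an \textit{edge} $\gamma\in(0,1)$, put
\[
q:=\frac{1-\gamma}{k},\qquad p:=q+\gamma .
\]
The baseline distribution $\uu^r_\gamma$ gives probability $p$ to the label $r$ and $q$ to every other label. We have $p+q\le1$ and $\max\{\gamma,\frac1k\}\le p\le\gamma+\frac1k$. Let $\mathcal C^{eor}_1$ be the set of non-negative $k\times k$ matrices with zero diagonal and all row sums equal to $1$. Under any of these matrices, the baseline has expected cost $q$.

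\begin{definition}{\bf(Weak learning condition \cite{jgt})}\label{def:wlc}
Let $\gamma,\delta\in(0,1)$ and $S>0$. A learner and an adversary satisfy the condition with parameters $\delta,\gamma,S$ if the following holds for every $T$ and every adaptive choice of weights $w_t\in[0,1]$ and matrices $\cost_t\in\mathcal C^{eor}_1$. With probability at least $1-\delta$, the learner's predictions $l_t$ obey
\begin{equation}\label{eq:wlc}
\sum_{t=1}^T w_t\big(\cost_t[y_t,l_t]-q\big)\le S .
\end{equation}
\end{definition}

\section{The optimal algorithm}
The main theorem of \cite{jgt} has two parts: a bound for a general loss, and its evaluation for the 0-1 loss. We take them in this order.

\subsection{OnlineMBBM with a general loss}
Let $L^r(\s)$ be the loss of a vector of votes $\s\in\mathbb R^k$ when the true label is $r$. The loss is assumed \textit{proper}, meaning non-increasing in $\s[r]$ and non-decreasing in the other coordinates. The \textit{potentials} are
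\begin{equation}\label{eq:pot}
\phi^r_0(\s):=L^r(\s),\qquad \phi^r_m(\s):=\E_{l\sim\uu^r_\gamma}\,\phi^r_{m-1}(\s+\e_l).
\end{equation}
Thus $\phi^r_m(\s)$ is the expected loss after $m$ independent votes from $\uu^r_\gamma$ are added to $\s$. When $m\ge1$ votes are still to come, the \textit{weight} is
\begin{equation}\label{eq:weight}
w^r_m(\s):=\sum_{l=1}^k\big[\phi^r_{m-1}(\s+\e_l)-\phi^r_{m-1}(\s+\e_r)\big].
\end{equation}
Potentials are averages of translates of $L^r$, so they are proper and each summand is non-negative. Let $\s^i_t:=\sum_{j\le i}\e_{l^j_t}$. The cost matrix for $WL^i$ consists of the normalized summands:
\begin{equation}\label{eq:cost}
\normcost^i_t[r,l]:=\frac{\phi^r_{N-i}(\s^{i-1}_t+\e_l)-\phi^r_{N-i}(\s^{i-1}_t+\e_r)}{w^r_{N-i+1}(\s^{i-1}_t)} .
\end{equation}
A row with zero denominator has zero numerators and is only ever charged with weight zero. Its entries play no role, and we fill them in so that $\normcost^i_t\in\mathcal C^{eor}_1$. To bring the weights into $[0,1]$, Algorithm \ref{alg:mbbm} divides those of $WL^i$ by an upper bound $w^{i*}>0$ that is fixed in advance.

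\begin{algorithm}[t]
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $\x_t$ and start from $\s^0_t=\mathbf 0$
\STATE For $i=1,\dots,N$: send $(\x_t,\normcost^i_t)$ to $WL^i$, obtain $l^i_t$, and put $\s^i_t=\s^{i-1}_t+\e_{l^i_t}$
\STATE Output $\hat y_t\in\argmax_l\s^N_t[l]$ and observe $y_t$
\STATE For $i=1,\dots,N$: put $\mathbf w^i[t]=w^{y_t}_{N-i+1}(\s^{i-1}_t)$ and train $WL^i$ on $(\x_t,y_t)$ with weight $\mathbf w^i[t]/w^{i*}$
\ENDFOR
\end{algorithmic}
\caption{OnlineMBBM \cite{jgt}}\label{alg:mbbm}
\end{algorithm}

The general bound is proved in Appendix \ref{app:general}.

\begin{theorem}{\bf(General loss bound)}\label{thm:general}
If every weak learner satisfies Definition \ref{def:wlc} against the adversary, then for all $T$ and $N$, with probability at least $1-N\delta$,
\[
\sum_{t=1}^TL^{y_t}(\s^N_t)\le\sum_{t=1}^T\phi^{y_t}_N(\mathbf 0)+S\sum_{i=1}^Nw^{i*}.
\]
For a loss that treats the labels symmetrically, as in \cite{jgt}, the first term on the right is $\phi^1_N(\mathbf 0)T$.
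\end{theorem}

\subsection{The 0-1 loss and optimality}
Now let $L^r(\s)=\ind(\max_{l\ne r}\s[l]\ge\s[r])$. A Chernoff bound takes care of $\phi^r_N(\mathbf 0)$. For the weights, let $\X$ be the vector of counts of $m$ independent votes from $\uu^r_\gamma$. The key identity is
\begin{equation}\label{eq:cov}
w^r_m(\s)=-\frac{\Cov\big(L^r(\s+\X),\,\X[r]\big)}{mpq}.
\end{equation}
The loss is bounded and $\X[r]$ is binomial, so the right side is $O(1/\sqrt m)$ uniformly in $\s$. Appendix \ref{app:zeroone} proves (\ref{eq:cov}) and deduces the main result.

\begin{corollary}{\bf(Mistake bound of OnlineMBBM)}\label{cor:main}
For the 0-1 loss, one may take $w^{i*}=1/\big(2q\sqrt{p(N-i+1)}\big)$. Then, under the assumptions of Theorem \ref{thm:general}, with probability at least $1-N\delta$,
\begin{equation}\label{eq:new}
\sum_{t=1}^T\ind(\hat y_t\ne y_t)\le(k-1)\exp\Big(-\frac{\gamma^2N}{2(p+q)}\Big)T+\frac{kS}{1-\gamma}\sqrt{\frac Np}.
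\end{equation}
In particular, for $\epsilon\in(0,1)$ and $N=\big\lceil\frac{2(p+q)}{\gamma^2}\ln\frac k\epsilon\big\rceil$, the right side is at most $\epsilon T+\frac{kS}{\gamma(1-\gamma)}\sqrt{1+4\ln\frac k\epsilon}$.
\end{corollary}

\begin{remark}
Let $\gamma<\frac12$. Since $p+q\le1$ and $p\ge\frac1k$, the right side of (\ref{eq:new}) is at most $(k-1)e^{-\gamma^2N/2}T+2k^{3/2}\sqrt NS$, which gives (\ref{eq:old}). Error rate $\epsilon$ is reached with $O\big((\frac1\gamma+\frac1{k\gamma^2})\ln\frac k\epsilon\big)$ learners and excess loss $\tilde O(\frac k\gamma S)$. The corresponding bounds in \cite[Corollary 3]{jgt} are $O(\frac1{\gamma^2}\ln\frac k\epsilon)$ and $\tilde O(\frac{k^{5/2}}\gamma S)$.
\end{remark}

We turn to lower bounds, using the construction of \cite{bkl,jgt}. In it, the weak learners are randomized oracles, and their $N$ answers are the booster's only information about the current label. It is understood that the weight and the matrix given to a learner cannot depend on that learner's own current answer, since otherwise one could put weight on its mistakes alone. The proof is in Appendix \ref{app:lower}.

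\begin{theorem}{\bf(Lower bounds)}\label{thm:lower}
Let $\gamma,\epsilon\in(0,\frac14)$, $\delta\in(0,1)$, and $S\ge\frac2\gamma\ln\frac1\delta$. For every $N$, there are an adversary and $N$ learners satisfying Definition \ref{def:wlc} with the following property. If any booster makes at most $\epsilon T$ mistakes in expectation over $T\ge1$ rounds, then
\[
N\ge\frac p{16\gamma^2}\ln\frac1{4\epsilon}\qquad\text{and}\qquad T\ge\frac1{2\epsilon}\Big\lfloor\frac{kS}{4\gamma}\Big\rfloor .
\]
\end{theorem}

The bound on $T$ is that of \cite{jgt}, while their bound on $N$ is $\Omega(\frac1{k^2\gamma^2}\ln\frac1\epsilon)$. In this range of parameters, and up to logarithmic factors, the optimal number of learners is therefore $\frac1\gamma+\frac1{k\gamma^2}$ and the optimal sample complexity is $\frac{kS}{\epsilon\gamma}$. By Corollary \ref{cor:main}, OnlineMBBM attains both at once.

\section{The adaptive algorithm}
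The second algorithm of \cite{jgt}, Adaboost.OLM, needs no weak learning condition. It uses weighted votes $\s^i_t=\s^{i-1}_t+\alpha^i_t\e_{l^i_t}$, with $\s^0_t=\mathbf 0$, and the logistic loss
\[
L^r(\s)=\sum_{l\ne r}\ln\big(1+e^{\s[l]-\s[r]}\big).
\]
Row $r$ of the cost matrix $\cost^i_t$ is $\nabla L^r(\s^{i-1}_t)$, and the importance weight is $-\cost^i_t[y_t,y_t]/(k-1)$. Starting from $0$, the coefficient $\alpha^i_t$ is updated by projected gradient descent on $[-2,2]$, with step size $\eta_t=\frac{2\sqrt2}{(k-1)\sqrt t}$ and objective $f^i_t(\alpha):=L^{y_t}(\s^{i-1}_t+\alpha\e_{l^i_t})$. \textit{Expert} $i$ predicts $\argmax_l\s^i_t[l]$. The booster follows a random expert, and an expert with $n$ past mistakes is drawn with probability proportional to $e^{-n}$. The \textit{empirical edge} of $WL^i$ is
\[
\gamma_i:=\frac{\sum_t\cost^i_t[y_t,l^i_t]}{\sum_t\cost^i_t[y_t,y_t]}\in[-1,1].
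\]

The proof in Appendix \ref{app:ada} keeps the outline of \cite{bkl,jgt}, and the saving is more modest here. One substitution replaces their three-case optimization lemma.

\begin{theorem}{\bf(Mistake bound of Adaboost.OLM)}\label{thm:ada}
For all $T$, $N$, and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\ind(\hat y_t\ne y_t)\le\frac{8(k-1)}{\sum_i\gamma_i^2}\,T+\frac{800(k-1)N^2}{\sum_i\gamma_i^2}+\frac52\ln\frac N\delta .
\]
\end{theorem}

\begin{remark}
As $\sum_i\gamma_i^2\le N$, the last two terms are $\tilde O(kN^2/\sum_i\gamma_i^2)$, which is the form stated in \cite{jgt}.
\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{bkl} A.~Beygelzimer, S.~Kale, and H.~Luo. Optimal and adaptive algorithms for online boosting. \textit{ICML}, 2015.
\bibitem{bchm} N.~Brukhim, X.~Chen, E.~Hazan, and S.~Moran. Online agnostic boosting via regret minimization. \textit{NeurIPS}, 2020.
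\bibitem{foster} D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri, and K.~Sridharan. Logistic regression: The importance of being improper. \textit{COLT}, 2018.
\bibitem{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \textit{Information and Computation}, 121(2):256--285, 1995.
\bibitem{jgt} Y.~H. Jung, J.~Goetz, and A.~Tewari. Online multiclass boosting. \textit{NIPS}, 2017. arXiv:1702.07305.
\bibitem{jt} Y.~H. Jung and A.~Tewari. Online boosting algorithms for multi-label ranking. \textit{AISTATS}, 2018.
\bibitem{lilong} X.~Li and J.~Long. Anytime-valid PAC-Bayes certificates for adaptive test-time scaling. arXiv:2611.21241, 2026.
\bibitem{lw} N.~Littlestone and M.~K. Warmuth. The weighted majority algorithm. \textit{Information and Computation}, 108(2):212--261, 1994.
\bibitem{ms} I.~Mukherjee and R.~E. Schapire. A theory of multiclass boosting. \textit{JMLR}, 14:437--497, 2013.
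\bibitem{odonnell} R.~O'Donnell. \textit{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{rt} V.~Raman and A.~Tewari. Online agnostic multiclass boosting. \textit{NeurIPS}, 2022.
\bibitem{schapire} R.~E. Schapire. Drifting games. \textit{Machine Learning}, 43(3):265--291, 2001.
\bibitem{tsybakov} A.~B. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zjt} D.~T. Zhang, Y.~H. Jung, and A.~Tewari. Online multiclass boosting with bandit feedback. \textit{AISTATS}, 2019.
\bibitem{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \textit{ICML}, 2003.
\end{thebibliography}}

\appendix
\section{Analysis of OnlineMBBM}
Appendices \ref{app:general} and \ref{app:zeroone} together are the complete proof of the main theorem.

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}
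\begin{proof}
Subtract $\phi^r_{m-1}(\s+\e_r)$ from both sides of the recursion (\ref{eq:pot}). The term $l=r$ vanishes and every other label has probability $q$, so
\begin{equation}\label{eq:step}
\phi^r_m(\s)-\phi^r_{m-1}(\s+\e_r)=q\,w^r_m(\s).
\end{equation}
Take $r=y_t$, $m=N-i+1$, and $\s=\s^{i-1}_t$. By (\ref{eq:cost}), $\phi^r_{m-1}(\s^i_t)-\phi^r_{m-1}(\s+\e_r)=\mathbf w^i[t]\,\normcost^i_t[y_t,l^i_t]$. Subtracting (\ref{eq:step}) gives
\[
\phi^{y_t}_{N-i}(\s^i_t)-\phi^{y_t}_{N-i+1}(\s^{i-1}_t)=\mathbf w^i[t]\big(\normcost^i_t[y_t,l^i_t]-q\big).
\]
Sum over $i$ and $t$. The left side telescopes to $\sum_t[L^{y_t}(\s^N_t)-\phi^{y_t}_N(\mathbf 0)]$. By (\ref{eq:wlc}) and a union bound over the learners, the right side sums to at most $S\sum_iw^{i*}$ with probability at least $1-N\delta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}\label{app:zeroone}
The first lemma is the standard Chernoff bound for a plurality vote (see, e.g., \cite[Proposition 5]{lilong}).

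\begin{lemma}\label{lem:error}
For the 0-1 loss, $\phi^r_N(\mathbf 0)\le(k-1)\exp\big(-\frac{\gamma^2N}{2(p+q)}\big)$.
\end{lemma}
\begin{proof}
Let $\X$ count $N$ independent votes from $\uu^r_\gamma$. Since $p>q$,
\[
\phi^r_N(\mathbf 0)=\E L^r(\X)\le\sum_{l\ne r}\E\,(p/q)^{(\X[l]-\X[r])/2}=(k-1)\big(1-p-q+2\sqrt{pq}\big)^N .
\]
Now use $1-z\le e^{-z}$ with $z=(\sqrt p-\sqrt q)^2=\frac{\gamma^2}{(\sqrt p+\sqrt q)^2}\ge\frac{\gamma^2}{2(p+q)}$.
\end{proof}

The second lemma takes the place of the Berry--Esseen argument.

\begin{lemma}\label{lem:weight}
For any loss with values in $[0,1]$, and all $r$, $\s$, and $m\ge1$, we have $w^r_m(\s)\le\frac1{2q\sqrt{mp}}$.
\end{lemma}
\begin{proof}
Draw $Z_1,\dots,Z_m$ independently from $\uu^r_\gamma$, and put $\X=\sum_j\e_{Z_j}$ and $F=L^r(\s+\X)$. Then $\E F=\phi^r_m(\s)$, and $\E[F\,\ind(Z_j=r)]=p\,\phi^r_{m-1}(\s+\e_r)$ for each $j$. Summing over $j$ and using (\ref{eq:step}),
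\[
\Cov(F,\X[r])=mp\,\big[\phi^r_{m-1}(\s+\e_r)-\phi^r_m(\s)\big]=-mpq\,w^r_m(\s),
\]
which is (\ref{eq:cov}). The variance of $F\in[0,1]$ is at most $\frac14$, and that of $\X[r]$ is $mp(1-p)\le mp$. By Cauchy--Schwarz, $mpq\,w^r_m(\s)\le\frac12\sqrt{mp}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Lemma \ref{lem:weight} justifies the choice of $w^{i*}$, and
\[
\sum_{i=1}^Nw^{i*}=\frac1{q\sqrt p}\sum_{m=1}^N\frac1{2\sqrt m}\le\frac k{1-\gamma}\sqrt{\frac Np}.
\]
However ties are broken, $\ind(\hat y_t\ne y_t)\le L^{y_t}(\s^N_t)$. So Theorem \ref{thm:general} and Lemma \ref{lem:error} give (\ref{eq:new}). For the stated $N$, the first term is at most $\epsilon T$. Since $p\ge q$ and $p\ge\gamma^2$, we also have $N/p\le\gamma^{-2}(1+4\ln\frac k\epsilon)$.
\end{proof}

\subsection{Proof of the lower bounds}\label{app:lower}
In place of Slud's inequality, which is used in \cite{jgt}, we apply Le Cam's two-point argument (cf.\ \cite[Chapter 2]{tsybakov}).

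\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $T_0=\lfloor\frac{kS}{4\gamma}\rfloor$. The instance $\x_t$ is constant, and the labels are independent and uniform. Given $y_t$, the learners answer independently of each other and of the past. They answer uniformly if $t\le T_0$, and according to $\uu^{y_t}_{2\gamma}$ if $t>T_0$.

We first check (\ref{eq:wlc}) for one learner. Given the past and $(y_t,w_t,\cost_t)$, its cost $c_t=w_t\cost_t[y_t,l_t]\in[0,1]$ has mean $\mu_t=w_t/k$ if $t\le T_0$, and $\mu_t=(1-2\gamma)w_t/k$ otherwise. From $e^{\gamma c_t}\le1+\gamma(1+\gamma)c_t$ and successive conditioning, $\E\exp\big(\gamma\sum_t[c_t-(1+\gamma)\mu_t]\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_tc_t\le(1+\gamma)\sum_t\mu_t+\frac1\gamma\ln\frac1\delta\le q\sum_tw_t+\frac{2\gamma T_0}k+\frac S2\le q\sum_tw_t+S,
\]
where the middle step uses $(1+\gamma)(1-2\gamma)\le1-\gamma$.

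In a round $t\le T_0$, the answers are independent of $y_t$, so the booster errs with probability at least $\frac12$. Hence $\epsilon T\ge\frac12\min\{T,T_0\}$. As $\epsilon<\frac12$, this forces $T\ge T_0/(2\epsilon)$.

In a round $t>T_0$, let $P_y$ be the law of the vector of answers $v\in[k]^N$ given $y_t=y$. Any booster errs with probability at least
\[
\frac1k\sum_v\Big(\sum_yP_y(v)-\max_yP_y(v)\Big)\ge\frac1k\sum_{y=2}^k\sum_v\min\{P_1(v),P_y(v)\}\ge\frac12\sum_v\min\{P_1(v),P_2(v)\}.
\]
For the first inequality, bound the minimum by $P_1(v)$ at the maximizing $y$ and by $P_y(v)$ at the others. The second holds by symmetry. Put $q'=\frac{1-2\gamma}k$, $p'=q'+2\gamma$, and $h=(\sqrt{p'}-\sqrt{q'})^2$. Writing $P_1P_2=\min\{P_1,P_2\}\max\{P_1,P_2\}$ and applying Cauchy--Schwarz,
\[
2\sum_v\min\{P_1(v),P_2(v)\}\ge\Big(\sum_v\sqrt{P_1(v)P_2(v)}\Big)^2=(1-h)^{2N}.
\]
Here $h\le4\gamma^2/p'$ and $p'\ge\max\{2\gamma,p\}$. Thus $h\le\frac12$, so $1-h\ge e^{-2h}$, and also $h\le4\gamma^2/p$. The error probability in every round is therefore at least $\frac14e^{-16\gamma^2N/p}$. This quantity must be at most $\epsilon$, which is the bound on $N$.
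\end{proof}

\section{Proof of Theorem \ref{thm:ada}}\label{app:ada}
We use the regret bound of Zinkevich \cite[proof of Theorem 1]{zinkevich}. For differentiable convex $G$-Lipschitz functions on an interval of length $D$, projected gradient descent with non-increasing step sizes has regret at most $\frac{D^2}{2\eta_T}+\frac{G^2}2\sum_t\eta_t$ against every point of the interval. With $D=4$ and $G=k-1$, this is at most $R:=4\sqrt2(k-1)\sqrt T$.

\begin{proof}
Let $M$ be the smallest number of mistakes made by an expert. Put $W_i=-\sum_t\cost^i_t[y_t,y_t]$ and $\sigma(z)=1/(1+e^{-z})$. Fix $i$ and $t$, and let $z_l=\s^{i-1}_t[l]-\s^{i-1}_t[y_t]$ for $l\ne y_t$. Adding $\alpha\e_{l^i_t}$ to the votes shifts $z_l$ by $\xi_l\alpha$, where $\xi_l\in\{-1,0,1\}$. By the definition of the cost matrix,
\[
\sum_{l\ne y_t}\sigma(z_l)=-\cost^i_t[y_t,y_t],\qquad\sum_{l\ne y_t}\xi_l\,\sigma(z_l)=\cost^i_t[y_t,l^i_t].
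\]
If $i=1$, or if expert $i-1$ errs in round $t$, then some $z_l\ge0$. Hence $W_i\ge M/2$. Next, $\ln(1+x)\le x$ gives
\[
\ln\frac{1+e^{z_l+\xi_l\alpha}}{1+e^{z_l}}\le\sigma(z_l)\big(e^{\xi_l\alpha}-1\big)\le\sigma(z_l)\big(\xi_l\sinh\alpha+\cosh\alpha-1\big).
\]
Sum over $l$ and $t$, and choose $\alpha\in[-1,1]$ with $\sinh\alpha=\gamma_i$:
\[
\sum_t\big[f^i_t(\alpha)-f^i_t(0)\big]\le W_i\Big(-\gamma_i^2+\sqrt{1+\gamma_i^2}-1\Big)\le-\frac{\gamma_i^2W_i}2\le-\frac{\gamma_i^2M}4 .
\]
The regret bound now yields $\sum_t[L^{y_t}(\s^i_t)-L^{y_t}(\s^{i-1}_t)]\le R-\gamma_i^2M/4$. The loss is non-negative and equals $(k-1)\ln2$ at $\mathbf 0$, so summing over $i$ gives
\begin{equation}\label{eq:best}
M\sum_i\gamma_i^2\le(k-1)\big(4T\ln2+16\sqrt2N\sqrt T\big).
\end{equation}

It remains to compare the booster with the best expert, which is the weighted majority argument \cite{lw}. After $t$ rounds, let $B_t$ be the booster's number of mistakes, and let $V_t$ be the sum of the experts' weights $e^{-n}$. Let $\pi_t$ be the share of $V_{t-1}$ held by the experts that err in round $t$. Then $V_t=V_{t-1}\big(1-(1-e^{-1})\pi_t\big)$, and the booster errs with conditional probability $\pi_t$. Since $e^{2/5}-1<1-e^{-1}$, the process $V_te^{2B_t/5}$ is a supermartingale starting at $N$. As $V_T\ge e^{-M}$, Markov's inequality gives $B_T\le\frac52(M+\ln\frac N\delta)$ with probability at least $1-\delta$. To finish, substitute (\ref{eq:best}) and use $10\ln2<7$ and $40\sqrt2N\sqrt T\le T+800N^2$.
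\end{proof}

\end{document}
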